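# NEWTON-LIKE METHODS THAT TERMINATE WHEN NEWTON'S METHOD DOES NOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an analytic system of 40 equations with a simple root, and a divided difference for it, such that Newton's method never reaches the root from almost every nearby point. Every other method of Potra's class that starts from one point and renews both nodes infinitely often reaches it exactly from every nearby point. With three equations, skipping one update can turn quadratic convergence into finite termination. For generic analytic systems, on the other hand, we find the exact order of each method at almost every nearby starting point, and none exceeds that of Newton's method.

## 1. Introduction.

Let $x^*$ be a simple root of a nonlinear mapping $f$ and let $\delta f$ be a divided difference of $f$. Potra [10], [11] treated Newton's method, the secant method and their variants with a piecewise constant operator as instances of one procedure:

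(1) $$x_{n+1}=x_n-\delta f(x_{p_n},x_{q_n})^{-1}f(x_n),\qquad n=0,1,2,\ldots$$

Here $(p_n)$ and $(q_n)$ are nondecreasing sequences of integers with

(2) $$0\le q_n\le p_n\le n.$$

We call such a pair of sequences a *schedule*. Potra also admits a second starting point $x_{-1}$. We always take $x_{-1}=x_0$, so that all the methods start from the same data. Newton's method is the schedule $p_n=q_n=n$, and the *$m$-step method* of Traub [14] and Shamanskii [13] is the schedule $p_n=q_n=m\lfloor n/m\rfloor$.

Under hypotheses of Kantorovich type it is proved in [11] that

(3) $$\|x_n-x^*\|\le t_n-d,\qquad t_{n+1}=t_n-\frac{t_n^2-d^2}{t_{p_n}+t_{q_n}},$$

where the constants $t_0\ge d\ge 0$ do not depend on the schedule. The function $x^2-d^2$ gives equality for every $n$ and every schedule. Since $t-(t^2-d^2)/s$ is nondecreasing in both variables for $d\le t\le s/2$, induction shows that raising $p_n$ and $q_n$ can only lower the bound (3). Thus the sharp bounds rank the methods: a more recent operator is better, and Newton's method is best. Accordingly, old operators are recommended because they are cheaper (see [1], [12]).

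We ask whether this ranking holds for each individual equation. Any method may hit the root by accident, so the question has to be put as follows. *Can some schedule have a higher order of convergence per step than Newton's method, on the same equation and from almost all starting points near a simple root?*

The known orders, such as $m+1$ for a cycle of the $m$-step method against $2^m$ for $m$ Newton steps, are lower bounds valid for all equations. Order barriers such as those of [2] also concern what can be guaranteed for all equations. For a single equation, the closest results known to us are the exactness of Newton's order 2 when $f''(x^*)(z,z)\neq0$ for all $z\ne0$ [9, 10.2.2], and the formulae for the leading error term (see e.g. [4]). They do not settle the question.

We shall prove that the answer is yes, in a strong sense. For a suitable analytic system and divided difference, Newton's method is the *only* schedule with $q_n\to\infty$ that does not terminate from all nearby points (Theorem 1). For polynomial systems the ratio of the orders can be arbitrarily large. We then show that the ranking of orders does hold for analytic systems with a generic second derivative. With the mean value divided difference it also holds for scalar equations and at nondegenerate minima (Theorem 2). Finally, the least dimension in which Newton's method can be beaten is two, and it is three if Newton's method is to have order exactly 2.

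## 2. Finite termination and exact orders of convergence

We place the root at $0$ and normalize $f'(0)=I$. This is no restriction, because multiplying $f$ and $\delta f$ by an invertible matrix does not change (1). We use the maximum norm.

**Definition 1.** A pair $(f,\delta f)$ is said to be of class $\mathcal A_N$ if:

$c_1$) $f$ is a real analytic mapping of a neighbourhood of $0\in\mathbb R^N$ into $\mathbb R^N$, with $f(0)=0$ and $f'(0)=I$;

$c_2$) $\delta f$ is a matrix function, real analytic near $(0,0)$, with $\delta f(x,y)=\delta f(y,x)$ and $\delta f(x,y)(x-y)=f(x)-f(y)$.

One example of such a $\delta f$ is the mean value $\int_0^1f'(y+t(x-y))\,dt$. Condition $c_2$) implies $\delta f(x,x)=f'(x)$. Hence $\delta f$ is locally a consistent approximation in the sense of [11], and its choice is irrelevant when $p_n=q_n$.

Both mappings extend to complex arguments, and (1) may be written as

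(4) $$x_{n+1}=\delta f(x_{p_n},x_{q_n})^{-1}\,[\delta f(x_{p_n},x_{q_n})-\delta f(x_n,0)]\,x_n .$$

So there is a ball $\Omega\subset\mathbb C^N$ about $0$, of radius less than 1, such that $\|x_{n+1}\|\le\frac12\|x_n\|$ for all $x_0\in\Omega$ and all schedules. The iterates $x_n=X_n(x_0)$ are holomorphic on $\Omega$.

A method *terminates* if $x_n=0$ for some $n$. Its *order* at $x_0$ is the R-order per step,
$$\liminf_{n\to\infty}\big|\log\|x_n\|\big|^{1/n},$$
which is infinite in the case of termination. If a schedule starts afresh every $m$ steps, then $x_{m(j+1)}=X_m(x_{mj})$, and therefore

(5) $$X_m(x)=O(\|x\|^{r}),\ r\ge2\quad\Longrightarrow\quad\text{the order is at least } r^{1/m}\text{ throughout }\Omega .$$

**Theorem 1.** There are a pair $(f,\delta f)\in\mathcal A_{40}$ and a nonzero cubic form $h$ such that, for all $x_0$ in a neighbourhood of $0$:

(i) if $h(x_0)\neq0$, then Newton's method does not terminate and has order exactly 21;

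(ii) for any other schedule, if $\nu$ is the first index with $q_\nu<\nu$, then $x_{n+1}=0$ as soon as $q_n>\nu$.

In particular every schedule with $q_n\to\infty$, except Newton's, terminates.

**Proof.** We shall construct a cubic form $h$ and an analytic curve $\Gamma$, with $\Gamma(0)=\Gamma'(0)=0$, such that

(6) $$h\big(\alpha s\Gamma'(s)+\beta\Gamma(s)+\varepsilon\Gamma(s^{21})\big)=-\tfrac19\,\alpha^2\beta\,s^{21}$$

for all $\alpha,\beta,\varepsilon$ and $|s|<1$. A Newton step will correspond to $\alpha=3$, $\beta=-1$, and the first step of any other kind to $\alpha\beta=0$.

Consider the symmetric polynomials in $s_1,s_2,s_3$
$$S=14\sum_i s_i^3-19\sum_{i\ne j}s_i^2s_j+72\,s_1s_2s_3,\qquad W=\frac{(s_1s_2s_3)^2}{108}\,S\prod_{i\ne j}(s_j-s_i^{21})^2,$$
where $i\neq j$ runs over the six ordered pairs. Each variable occurs in $W$ only with exponents from the set
$$J=\{i+21j:\ 2\le i\le 9,\ 0\le j\le4\},$$
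which has 40 elements. Write $W=\sum w_{ijl}s_1^is_2^js_3^l$. On $\mathbb R^J$ define a symmetric trilinear form, its cubic form, and a curve by
$$h(y,y',y'')=\sum w_{ijl}\,y_iy'_jy''_l,\qquad h(y)=h(y,y,y),\qquad \Gamma(s)=\left(\frac{s^j}{(1-s^{20})^4}\right)_{j\in J}.$$
Then
$$K(s_1,s_2,s_3):=h(\Gamma(s_1),\Gamma(s_2),\Gamma(s_3))=W\prod_j(1-s_j^{20})^{-4}=K_0U^2,$$
where
$$K_0=\frac{(s_1s_2s_3)^6}{108}\,S,\qquad U=\prod_{i\ne j}\frac{s_j-s_i^{21}}{s_j-s_j^{21}} .$$

Identity (6) is trivial for $s=0$. Let $0<|s|<1$ and put $z=\alpha s\Gamma'(s)+\beta\Gamma(s)$. By trilinearity, $h(z)$ is the value of $\prod_i(\alpha s_i\partial_i+\beta)K$ at $(s,s,s)$.

A symmetric function that vanishes on the diagonal has zero gradient there, because its three partial derivatives are equal and have sum zero. This applies to $K_0$ and to $U^2-1$. Hence $K-K_0=K_0(U^2-1)$ vanishes at $(s,s,s)$ together with its derivatives of order at most three, and we may compute $h(z)$ from $K_0$.

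Up to permutation, the monomials of $108K_0$ have exponents $(9,6,6)$, $(8,7,6)$, $(7,7,7)$, with total coefficients $42$, $-114$, $72$. Setting $\mu=7\alpha+\beta$ we get
$$108\,h(z)=s^{21}\big[42(\mu+2\alpha)(\mu-\alpha)^2-114\mu(\mu^2-\alpha^2)+72\mu^3\big]=-12\alpha^2\beta s^{21}.$$
This is (6) for $\varepsilon=0$. In particular $h$ vanishes on the curve $\Gamma$.

Now put $e=\Gamma(s^{21})$. Since $W$ has the factor $(s_3-s_1^{21})^2$, both $K$ and $\partial_1K$ vanish at $(s,s_2,s^{21})$. Thus $h(z,\Gamma(s_2),e)=0$ for all $|s_2|<1$. The values of $\Gamma$ span $\mathbb R^J$, so $h(z,z,e)=h(z,e,e)=0$. As $h(e)=0$, we obtain $h(z+\varepsilon e)=h(z)$, and (6) is proved.

Let $f$ be the local inverse at $0$ of the rational mapping
$$g(y)=y-\Gamma(h(y)).$$
Let $\Gamma[s,s']$ and $\delta h(y,y')$ denote the mean values of $\Gamma'$ and $h'$ on the corresponding segments. We define divided differences by the chain rule:
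$$\delta g(y,y')z=z-\big(\delta h(y,y')z\big)\,\Gamma[h(y),h(y')],\qquad \delta f(x,x')=\delta g(f(x),f(x'))^{-1}.$$
Then $\delta g(y,y')(y-y')=g(y)-g(y')$, and so $(f,\delta f)\in\mathcal A_{40}$.

Put $\sigma=h\circ f$, so that $f(x)=x+\Gamma(\sigma(x))$. Since $g$ is locally injective, for small $x$ and $s$ we have

(7) $$\sigma(x)=s\iff h(x+\Gamma(s))=s .$$

In particular $\sigma(x)=0$ if and only if $h(x)=0$. With $y_n=f(x_n)$ and $s_n=\sigma(x_n)$, the procedure (1) becomes

(8) $$x_{n+1}=\tau_n\,\Gamma[s_{p_n},s_{q_n}]-\Gamma(s_n),\qquad \tau_n=\delta h(y_{p_n},y_{q_n})\,y_n .$$

If $q_n=n$, Euler's identity gives $\tau_n=3s_n$. Writing $\gamma(s)=3s\Gamma'(s)-\Gamma(s)$, we have $\sigma(\gamma(s))=s^{21}$ by (6) and (7). A Newton step therefore satisfies

(9) $$x_{n+1}=\gamma(s_n),\qquad s_{n+1}=s_n^{21}.$$

The first component of $\gamma(s)$ is $5s^2+O(s^3)$ and the others are $O(s^3)$. This proves (i).

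For (ii) put $s=s_{\nu-1}$. We have $q_{\nu-1}=\nu-1$, so $s_\nu=s^{21}$. Because the schedule is nondecreasing, $q_\nu=\nu-1$ and $p_n\ge q_n\ge\nu-1$ for all $n\ge\nu$. By (6), $h$ vanishes at every value of $\Gamma'$ and on the two subspaces
$$\Pi_1=\operatorname{span}\{\Gamma(s),\Gamma(s^{21})\},\qquad \Pi_2=\operatorname{span}\{\Gamma'(s),\Gamma(s^{21})\}.$$
By (8), $x_{\nu+1}$ lies in $\Pi_1$ if $p_\nu=\nu$, and in $\Pi_2$ if $p_\nu=\nu-1$. Hence $s_{\nu+1}=0$.

Suppose that $s_{\nu+1}=\dots=s_n=0$. Then $x_{n+1}=\tau_n\Gamma[s_{p_n},s_{q_n}]$, and both nodes belong to $\{s,s^{21},0\}$. If they are equal, $\Gamma[s_{p_n},s_{q_n}]$ is a value of $\Gamma'$. Otherwise it lies in $\Pi_1$. In either case $h(x_{n+1})=0$, that is, $s_{n+1}=0$.

Thus $s_n=0$ for all $n>\nu$. If $q_n>\nu$, then (8) gives $x_{n+1}=\tau_n\Gamma'(0)=0$. □

For other systems the iterates are not explicit, and we need a way to bound the order from above. We use normalized logarithms of the iterates, a device familiar from the study of superattracting fixed points [3], [6].

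**Lemma 1.** Let $\gamma$ be a holomorphic curve with $\gamma(0)=0$ and let $L_n$ be positive integers. Suppose that the norms of the coefficients of $t^{L_n}$ in $X_n(\gamma(t))$ are bounded below by a positive constant. Then the order is at most $\liminf L_n^{1/n}$ for almost every real $x_0\in\Omega$.

**Proof.** We use two standard facts. First, a sequence of nonpositive plurisubharmonic functions on $\Omega$ either tends to $-\infty$ locally uniformly or has a subsequence convergent in $L^1_{\rm loc}$ [5, Th. 4.1.9]. Second, a plurisubharmonic function $u\not\equiv-\infty$ is finite almost everywhere on $\Omega\cap\mathbb R^N$. (For $N=1$ this holds because polar sets have zero length, and the general case follows by Fubini's theorem; see [7] for background.)

Restrict $n$ to a subsequence along which $L_n^{1/n}$ tends to its lower limit. The functions $u_n=L_n^{-1}\log\|X_n\|$ are plurisubharmonic and negative. By Cauchy's inequality, their maxima on the image under $\gamma$ of a small fixed circle are bounded below. Hence $(u_n)$ is bounded in $L^1_{\rm loc}$.

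Suppose that $u_n\to-\infty$ on a real set of positive measure. By Egorov's theorem there are a real set $E$ of positive measure and indices $n_j$ with $u_{n_j}\le-2^j$ on $E$. The function $\sum_j2^{-j}u_{n_j}$ is locally integrable and is a decreasing limit of plurisubharmonic functions, so it is plurisubharmonic. It equals $-\infty$ on $E$, which is impossible.

So for almost every real $x_0$ there is a constant $C$ such that $|\log\|x_n\||\le CL_n$ for infinitely many $n$ of the subsequence. □

We can now pass from Theorem 1 to polynomial equations.

**Corollary.** For all $\lambda>1$ and $m_0\ge2$ there is a polynomial system in 40 unknowns, with a simple root, having the following properties. Newton's method has order at most 21 from almost every nearby point. Each $m$-step method with $2\le m\le m_0$ has order at least $\lambda$ from every nearby point.

**Proof.** Let $\tilde f$ be the Taylor polynomial of degree $r\ge230$ of the mapping $f$ of Theorem 1. For a schedule with $p_n=q_n$, induction gives $\tilde X_n(x)=X_n(x)+O(\|x\|^{r+1})$ for each $n$. For the $m$-step method with $m\ge2$ we have $X_{2m}\equiv0$. By (5) its order for $\tilde f$ is at least $(r+1)^{1/(2m)}$, which exceeds $\lambda$ for all $m\le m_0$ if $r$ is large.

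By (9), a Newton step for $\tilde f$ maps $x$ to $\gamma(\sigma(x))+O(\|x\|^{r+1})$. We claim that for Newton's method, in the sense of power series in $t$,
$$\tilde X_n(\gamma(t))=\gamma(s_n)+O(s_n^{22}),\qquad s_n=t^{21^n}(1+O(t)).$$
This holds for $n=0$ with $s_0=t$. If it holds for $n$, put $s_{n+1}=\sigma(\tilde X_n(\gamma(t)))=s_n^{21}+O(s_n^{22})$. The remainder in the next step is $O(s_n^{2r+2})=O(s_{n+1}^{22})$, which proves the claim. Lemma 1 now applies with $L_n=2\cdot21^n$. □

The next theorem gives a condition under which the ranking suggested by (3) is correct. For quadratic $H$ it asks for an idempotent in the complexification of the algebra that Markus [8] associates with $H$.

**Theorem 2.** Let $(f,\delta f)\in\mathcal A_N$ and $f(x)=x+H(x)+O(\|x\|^{k+1})$, where $H\ne0$ is homogeneous of degree $k\ge2$. Assume that $\delta f(x,y)=I+O((\|x\|+\|y\|)^{k-1})$, which is automatic if $k=2$ or if $\delta f$ is the mean value. Suppose that

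(10) $$H(v)=v\quad\text{for some } v\in\mathbb C^N,\ v\neq0 .$$

Then each schedule has, for almost every $x_0$ near $0$, order exactly $\liminf L_n^{1/n}$, where

(11) $$L_0=1,\qquad L_{n+1}=L_n+(k-1)L_{q_n}.$$

This order is a nondecreasing function of the sequence $(q_n)$, and is at most the order $k$ of Newton's method. Condition (10) holds in each of the following cases:

(a) $H$ has no zero in $\mathbb C^N\setminus\{0\}$, which is always true for $N=1$ and is true for generic $H$;

(b) $f=\varphi''(0)^{-1}\nabla\varphi$, where $\varphi''(0)$ is positive definite.

**Proof.** By (4) there is a constant $C\geq1$ such that $\|x_{n+1}\|\le(C\|x_{q_n}\|)^{k-1}\|x_n\|$. Hence $C\|x_n\|\le(C\|x_0\|)^{L_n}$, and the order is at least $\liminf L_n^{1/n}$ when $C\|x_0\|<1$.

The same inequality shows that $X_n$ has no terms of degree less than $L_n$. Let $Z_n$ be its homogeneous part of degree $L_n$, and let $D$ be the homogeneous part of degree $k-1$ of $\delta f$. From $c_2$) we get $D(x,y)(x-y)=H(x)-H(y)$ and $D(x,x)=H'(x)$. Since $(L_n)$ is strictly increasing, (4) gives

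(12) $$Z_{n+1}=\begin{cases}D(0,Z_{q_n})Z_n,& q_n<p_n,\\ D(Z_{q_n},Z_{q_n})Z_n,& q_n=p_n<n,\\ (k-1)H(Z_n),& q_n=n.\end{cases}$$

By (10) we have $D(0,v)v=v$ and $D(v,v)v=kv$. It follows that $Z_n(v)=\kappa_nv$, where

(13) $$\kappa_0=1,\qquad \kappa_{n+1}=c_n\kappa_{q_n}^{k-1}\kappa_n,\qquad c_n\in\{1,\,k,\,k-1\}.$$

The $\kappa_n$ are positive integers, so Lemma 1 with $\gamma(t)=tv$ gives the opposite bound for the order. Monotonicity in $(q_n)$ follows from (11) by induction.

In case (a), $H$ induces a holomorphic self-map of complex projective space, and every such map has a fixed point. Thus $H(v)=\mu v$ with $\mu\ne0$, and a multiple of $v$ satisfies (10). Condition (a) fails only when the resultant of the components of $H$ vanishes.

In case (b), $H=\varphi''(0)^{-1}\nabla\psi$ for a nonzero form $\psi$ of degree $k+1$. Let $v$ maximize $|\psi|$ on the ellipsoid $\langle\varphi''(0)v,v\rangle=1$. Then $H(v)=(k+1)\psi(v)v\neq0$, and again we rescale $v$. □

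We next determine how small a system can be on which Newton's method is beaten. The examples are obtained by prescribing the action of a Newton step on the residual.

**Lemma 2.** Let $\Phi(y)=O(\|y\|^2)$ be a real analytic mapping of a neighbourhood of $0\in\mathbb R^N$ into $\mathbb R^N$. For every linear form $\ell$ there is a real analytic function $\psi=\ell+O(\|y\|^2)$ such that

(14) $$\psi(y)-\psi'(y)y=\psi(\Phi(y)).$$

**Proof.** Put $\psi=\ell-G$. Comparing homogeneous parts, we see that (14) is equivalent to
$$G(y)=\int_0^1t^{-2}(\ell-G)(\Phi(ty))\,dt .$$
Choose $C$ and $\rho$ with $C\rho<1$ such that $\|\Phi(y)\|\le C\|y\|^2$ on the complex ball $\|y\|<\rho$. Consider the holomorphic functions on this ball that are real at real points and have finite norm $\sup|G(y)|/\|y\|^2$. On this Banach space the right-hand side is a contraction with constant $C^2\rho^2$. □

**Proposition 1.** (i) There is a mapping $f$ satisfying $c_1$) with $N=2$ for which the two-step method gives $x_3=0$ for every $x_0$ near $0$, while Newton's method has order exactly 3 for almost every such $x_0$.

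(ii) There is a mapping $f$ satisfying $c_1$) with $N=3$ for which Newton's method has order exactly 2 for almost every $x_0$ near $0$, while skipping any one update makes it terminate. More precisely, if $p_\nu=q_\nu=\nu-1$ for one $\nu\ge1$ and $p_n=q_n=n$ otherwise, then $x_{\nu+3}=0$ for every $x_0$ near $0$.

(iii) For every $\lambda>1$ there is a polynomial mapping satisfying $c_1$) with $N=3$ for which Newton's method has order exactly 2 almost everywhere near $0$, while skipping the updates at the steps $n\equiv1\pmod 4$ gives order at least $\lambda$ everywhere near $0$.

**Proof.** Suppose that $g(y)=y-G(y)$ with $G(y)=O(\|y\|^2)$, that all components of $g$ satisfy (14), and let $f=g^{-1}$. A Newton step takes $x=g(y)$ to $g(y)-g'(y)y=g(\Phi(y))$. A further step with the same derivative leads to

(15) $$\bar x=g(\Phi(y))-g'(y)\Phi(y)=G'(y)\Phi(y)-G(\Phi(y)).$$

(i) Write $y=(u,v)$ and $w=uv$. By the implicit function theorem, the equations
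$$\eta(1-w\xi\eta)=2w,\qquad \xi+2\eta=\xi\eta^2$$
define analytic functions $\xi=-4w+O(w^2)$ and $\eta=2w+O(w^2)$. Put $\Phi(y)=(u\xi,v\eta)$. The function $g_2=v-uv^2$ satisfies (14), both sides being equal to $2uv^2$. Take $g_1$ from Lemma 2 with $\ell=u$.

The second component of (15) is $uv^2(\xi+2\eta-\xi\eta^2)=0$. Hence $f(\bar x)$ lies on the line $v=0$, where $\Phi$ vanishes, and the next Newton step gives the root.

For Newton's method, on the other hand, $w_{n+1}=-8w_n^3(1+O(w_n))$. Since $|w_n|\le\|y_n\|^2$ and $\|y_{n+1}\|=O(|w_n|)$, the order is exactly 3 whenever $w_0\neq0$.

(ii) Now write $y=(u,v,w)$, and define analytic functions $\xi,\eta$ vanishing at $0$ by
$$\eta\,(1-uv-\tfrac12uv\xi\eta)=w-uv,\qquad \xi+\eta=\xi\eta .$$
Put
$$\Phi(y)=(u\xi,\ v\eta,\ uv(1+\xi\eta)),\qquad g_2=v-vw+\tfrac12uv^2,\qquad g_3=w-uv .$$
Both sides of (14) equal $v(w-uv)$ for $g_2$, and $uv$ for $g_3$. Take $g_1$ from Lemma 2 with $\ell=u$.

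The third component of (15) is $uv(\xi+\eta-\xi\eta)=0$. Hence $f(\bar x)$ lies on the surface $w=uv$, where $\xi=\eta=0$. The mapping $\Phi$ sends this surface into the $w$-axis, and it sends the $w$-axis to $0$. So two more Newton steps give the root.

The Newton map $g\circ\Phi\circ f$ has the quadratic part $(-uw,\,vw,\,uv)$, which maps $\{-1,1\}^3$ into itself. Therefore, for Newton's method, $X_n(t,t,t)=t^{2^n}(\pm1,\pm1,\pm1)+\cdots$. By (5) and Lemma 1 the order is 2 almost everywhere.

(iii) Replace the mapping $f$ of (ii) by its Taylor polynomial of degree $r\ge2$. The quadratic part of the Newton map is unchanged, so its order is still 2 almost everywhere. For the other schedule $X_4\equiv0$ by (ii). As in the Corollary, its order after truncation is at least $(r+1)^{1/4}$. □

These dimensions cannot be lowered. For (i) this follows from Theorem 2(a). For (ii) and (iii) it follows from the next statement.

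**Proposition 2.** Let $(f,\delta f)\in\mathcal A_2$. If Newton's method has order exactly 2 at one point of $\Omega$, then each schedule has, almost everywhere near $0$, the order given by (11) with $k=2$.

**Proof.** Let $H$ be the quadratic part of $f$. If $H\circ H\equiv0$, then two Newton steps give $X_2(x)=O(\|x\|^5)$, and by (5) the order is at least $\sqrt5$ throughout $\Omega$. Hence $H\circ H\not\equiv0$.

If (10) holds, we apply Theorem 2. Otherwise $H$ has a nontrivial complex zero, so that $H(z)=\ell(z)\Lambda z$ for a complex linear form $\ell$ and a $2\times2$ matrix $\Lambda$. Since
$$H(H(z))=\ell(z)^2\,\ell(\Lambda z)\,\Lambda^2z\not\equiv0,$$
the matrix $\Lambda$ has an eigenvector with a nonzero eigenvalue. As (10) fails, this vector spans $\ker\ell$. Therefore $\ell\Lambda=\mu\ell$, and $\mu\ne0$ by the last formula. Replacing $(\ell,\Lambda)$ by $(\mu\ell,\Lambda/\mu)$, we may assume that $\ell\circ H=\ell^2$.

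The symmetry of $\delta f$ gives $D(x,y)=\frac12H'(x+y)$, whence $\ell(D(x,y)z)=\ell(x+y)\ell(z)$. Choose $v$ with $\ell(v)=1$. By (12), the numbers $\ell(Z_n(v))$ satisfy (13), and the proof ends as in Theorem 2. □

## 3. Comments

We now apply these results to the particular methods discussed in [11]. By the *generic case* we mean Theorem 2 with $k=2$.

$a_1$) The choice $p_n=n$, $q_n=\max(n-1,0)$ gives the secant method. In the generic case its order is exactly $(1+\sqrt5)/2$ almost everywhere. For the pair of Theorem 1 it gives $x_4=0$. This statement, like the other termination results with $p_n\ne q_n$, refers to the divided difference constructed in that proof.

$a_2$) The choice $p_n=m\lfloor n/m\rfloor$, $q_n=\max(p_n-1,0)$ gives the multistep secant method of [12], [14]. For $k=2$ the numbers $l_j=L_{jm-1}$ satisfy $l_{j+1}=ml_j+l_{j-1}$ for $j\ge2$. So the known order $(m+\sqrt{m^2+4})/2$ per cycle is exact almost everywhere in the generic case. For the pair of Theorem 1 we have $x_5=0$ if $m=2$, and $x_{m+1}=0$ if $m\ge3$.

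$a_3$) For the $m$-step method, Theorem 2 gives the exact order $1+m(k-1)$ per cycle. The leading error term of one cycle does not by itself give this, since the iterates might approach the directions in which that term vanishes. For the system of Theorem 1 we have $x_{m+1}=0$ for every $m\ge2$.

The reversal can be checked by hand on a planar polynomial system. Let $w=uv$ and
$$f(u,v)=(u\,a(w),\ v\,b(w)),\qquad a=1-2w,\qquad b=1+w+4w^2+11w^3+\tfrac{148}{5}w^4+\tfrac{2246}{15}w^5 .$$
Put $\alpha=wa'/a$, $\beta=wb'/b$ and $\Delta=1+\alpha+\beta$. A Newton step from $(u,v)$ gives $(2u\alpha/\Delta,\,2v\beta/\Delta)$, so that
$$w_1=-8w^3-88w^4-440w^5+O(w^6).$$
A second step with the same derivative gives $u_2=u\,O(w^2)$ and $v_2=2v\beta R/(\Delta^2a^2b)$, where
$$R=(1-2w)^2wb'(w)+(1-8w+8w^2+4ww_1)\,b(w)-(1-6w+8w^2)\,b(w_1)=O(w^6).$$
Thus $w_2=O(w^{10})$, whereas two Newton steps give $w_2\sim4096\,w^9$. From every point near $0$ with $uv\neq0$, Newton's method has order 3, while the two-step method, with half as many derivatives, has order at least $\sqrt{10}$.

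$a_4$) The choice $p_n=q_n=0$ gives the simplified Newton method, which is not covered by the termination statement of Theorem 1. We do not know whether it can be faster than Newton's method from almost every starting point near a simple root of an analytic system. We also do not know whether the exact termination in Theorem 1 can occur for a polynomial $f$. For polynomials we have proved only that the ratio of the orders is unbounded.
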